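\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{P_{\rm error}}
\newcommand{\Pc}{P_{\rm correct}}
\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\conc}{conc}

\title{An Asymptotically Exact Determinant Formula for\\ the Bee-Identification Problem with Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
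\maketitle

\begin{abstract}
In the bee-identification problem of Tandon, Tan and Varshney (2019), all $M$ words of a binary code are sent through a noisy channel, and the receiver must match the unordered outputs to the codewords. For a given code, Kiah, Vardy and Yao bounded the error probability of joint decoding using the permanent of the matrix $T$ of Bhattacharyya coefficients between codewords.

We show that this probability is governed by a determinant. On the binary erasure channel, the matching is unique with probability at least $\det(2I-T)$, read as zero unless $2I-T$ is positive definite. For every linear code and every erasure probability, the resulting bound on the failure probability is exact up to a factor $1+O(M^{-c})$, where $c>0$ is an absolute constant.
For any binary-input memoryless symmetric channel, we give a corresponding bound in terms of an average of log-determinants. It is exact up to a factor $1+o(1)$ as $M\to\infty$, uniformly over linear codes, provided that the Bhattacharyya parameter stays away from zero and the spectral radius of $T-I$ avoids a shrinking window at one. Some such window must be excluded.

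Finally, for symmetric channels with Bhattacharyya parameter at least $4/5$, we determine the size of the largest code, linear or not, with a given error probability, up to a factor that tends to one with the length.
\end{abstract}

\section{Introduction}

Picture a hive in which each of $M$ bees wears its own barcode. A photograph of the hive shows every barcode once, blurred and in no particular order. Recovering which bee is which is the {\em bee-identification problem} of Tandon, Tan and Varshney \cite{TTV2019}. Since each barcode occurs exactly once, it pays to decode them {\em jointly}. Anyone who has chosen a set of barcodes then faces a basic question: how often does the joint decoder fail?

Earlier answers are of two kinds. The first concerns the exponential order of the error probability for well-chosen codes. Tandon {\em et al.} \cite{TTV2019} gave upper and lower bounds on the exponent that meet at rate zero, and later treated absent bees \cite{TTV2020}. Tamir and Merhav \cite{TM2021} added expurgated bounds and other symmetric channels. In the related problems of identifying many distributions \cite{STD2018} and aligning databases \cite{CMK2018}, the threshold for recovery is determined by exchanges of two items.

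The second kind concerns a code that is given in advance. Kiah, Vardy and Yao \cite{KVY2022} reduced joint decoding to bipartite matching and bounded its error probability by $\per(T)-1$. Here $T$ is the matrix of Bhattacharyya coefficients between codewords. They also proposed a lower estimate based on a second-order permanent. Their methods take time exponential in $M$, and they do not establish how close these quantities are to the truth.

In this work, we find the error probability itself, up to a factor that tends to one with $M$. On the erasure channel we do so for {\em every linear code}, with no assumption on its length, rate or distance. The answer is $1-\det(2I-T)$ when $2I-T$ is positive definite, and one otherwise. Other symmetric channels behave as geometric averages of erasure channels, subject to two restrictions that we state in the next section. The same method then gives the asymptotic size of an optimal code for sufficiently noisy channels.

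The reason for the determinant is as follows. The decoder errs when some cycle of bees can exchange identities without lowering the likelihood. We prove that such cycles occur almost independently, and their expected number is the series for a log-determinant. Cycles of every length can contribute, so exchanges of two bees do not give the right answer in general.

To conclude this introduction, we mention the closest probabilistic precedents. A random digraph with independent arcs of probability $x/M$, where $x<1$, is acyclic with limiting probability $(1-x)e^x$; see \cite{RRW2020}. For planted matchings with independent edge weights, a Bhattacharyya threshold was predicted in \cite{SSZ2020} and proved in \cite{DWXY2023}. The expansion of a log-determinant over closed walks is classical; see \cite{LeJan2011}. In our problem the geometry is that of an arbitrary code, and all edges at one output depend on the same noise.

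\section{Problem Definition}

Let $W$ be a binary-input memoryless symmetric channel, or {\em symmetric channel} for short. That is, some involution $y\mapsto\bar y$ of the outputs satisfies $W(\bar y|0)=W(y|1)$. For continuous outputs, sums over $y$ are read as integrals. Set
\[
\varphi(u)\triangleq\sum_y\sqrt{W(y|0)W(y|1)}\,\cos\left(u\ln\frac{W(y|1)}{W(y|0)}\right),\qquad z\triangleq\varphi(0),
\]
where the sum is over the outputs that are possible under both inputs. Thus $z$ is the Bhattacharyya parameter, and we assume throughout that $0<z<1$. For the binary erasure channel ${\rm BEC}(p)$ we have $\varphi(u)=p$. For the binary symmetric channel ${\rm BSC}(p)$ we have $\varphi(u)=2\sqrt{p(1-p)}\cos(u\ln\frac{1-p}{p})$. For the Gaussian channel, $\varphi(u)=z^{1+4u^2}$.

Consider a code $\cC=\{\vx_1,\ldots,\vx_M\}\subseteq\{0,1\}^n$ with $M\ge2$, and let $d_{ij}$ be the Hamming distance between $\vx_i$ and $\vx_j$. Every codeword is sent once through $W$, and the outputs arrive in uniformly random order. We study two decoders and distinguish them by a parameter $\beta$.
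\begin{itemize}
\item The {\em optimal decoder} ($\beta=1/2$) returns a matching of outputs to codewords of maximum likelihood. Its error probability does not depend on how ties are broken. On the BSC, this is the decoder JMDI of \cite{KVY2022}.
\item The decoder {\em JEDI} of \cite{KVY2022} ($\beta=1$) is defined only on the BEC. It fails unless exactly one matching agrees with the unerased bits.
\end{itemize}
For either decoder, $\Pc(\cC)$ is the probability that all bees are identified, and $\Pe(\cC)\triangleq1-\Pc(\cC)$.

Let $T(\theta)$ be the matrix with entries $\theta^{d_{ij}}$, and let $A(\theta)\triangleq T(\theta)-I$. We write $T=T(z)$ and $A=A(z)$, and we let $\rho$ be the spectral radius of $A$. For $|\theta|\le z$, the spectral radius of $A(\theta)$ is at most $\rho$.

\begin{definition}
Let $U$ have the Cauchy density $2/(\pi(1+4u^2))$, and let $\Theta\triangleq\varphi(U)$. Set
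\[
\Delta(\cC)\triangleq
\begin{cases}
\exp\big(\beta\,\E\ln\det(2I-T(\Theta))\big)&\text{if }\rho<1,\\
0&\text{if }\rho\ge1.
\end{cases}
\]
\end{definition}

On the BEC with $\rho<1$, this is $\det(2I-T)$ for JEDI and $\sqrt{\det(2I-T)}$ for the optimal decoder.

\subsection{Our Contributions}

\begin{itemize}
\item For every code and every symmetric channel, $\Pe(\cC)\le1-\Delta(\cC)$. This bound is never weaker than $\per(T)-1$ (Theorem~\ref{thm:upper}).
\item For every linear code on every BEC, the bound is exact up to a factor $1+O(M^{-c})$ (Theorem~\ref{thm:bec}).
\item On symmetric channels with $z$ bounded away from zero, it is exact up to a factor $1+o(1)$ for every linear code with $\rho\notin[1,1+(\ln M)^{-1/6})$ (Theorem~\ref{thm:bms}). Both statements extend to nonlinear codes after $o(M)$ words are deleted (Corollary~\ref{cor:nonlinear}).
\item For $z\ge4/5$, we find the largest size of any code of length $n$ with a given error probability, up to a factor $1+o(1)$ as $n\to\infty$ (Theorem~\ref{thm:size}).
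\end{itemize}

\section{The Determinant Bound}

\begin{theorem}\label{thm:upper}
For every code $\cC$ and every symmetric channel,
\[
\Pe(\cC)\le1-\Delta(\cC)\le\per(T)-1 .
\]
\end{theorem}

We first describe errors in terms of cycles, as is done in \cite{TTV2019,TM2021}. Index the outputs so that $\vy_i$ comes from $\vx_i$. For bee $i$ and coordinate $m$, let
\[
\ell_{im}\triangleq\ln\frac{W(y_{im}|1-x_{im})}{W(y_{im}|x_{im})}\in[-\infty,\infty).
\]
By symmetry, these are independent copies of one random variable $\ell$. For $i\ne j$, the {\em arc} $(i,j)$ has weight
\[
w_{ij}\triangleq\sum_{m:\,x_{im}\ne x_{jm}}\ell_{im},
\]
which is the log-likelihood ratio of $\vx_j$ against $\vx_i$ given $\vy_i$.

A {\em closed walk} of length $k$ is a sequence of arcs $(i_1,i_2),\ldots,(i_k,i_1)$. A {\em cycle} is a closed walk with distinct vertices, taken up to rotation, and a {\em swap} is a cycle of length two. For a closed walk $\gamma$, let $w(\gamma)$ and $D(\gamma)$ be the sums of $w_{ij}$ and $d_{ij}$ over its arcs. Each coordinate changes an even number of times along $\gamma$, so {\em $D(\gamma)$ is even}.

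For JEDI, call a cycle $\gamma$ {\em bad} if $w(\gamma)=0$. For the optimal decoder, attach an independent standard Gaussian $\omega_{ij}$ to each pair $(\vy_i,\vx_j)$, and break ties by the largest sum of these variables. Call $\gamma$ {\em bad} if $w(\gamma)>0$, or if $w(\gamma)=0$ and $\sum_{(i,j)\in\gamma}(\omega_{ij}-\omega_{ii})>0$. Since permutations split into disjoint cycles, either decoder is correct exactly when no cycle is bad. Whether $\gamma$ is bad depends only on the variables $\ell_{im}$ and $\omega_{ij}$ with $i$ on $\gamma$. In particular,
\begin{equation}\label{eq:subcode}
\Pc(\cC)\le\Pc(\cC')\quad\text{whenever }\cC'\subseteq\cC .
\end{equation}

Next, note that $\E e^{\ell/2}=z$ and $\E e^{\ell}\le1$. Let $\xi$ be a real random variable whose law has density $e^{\ell/2}/z$ with respect to the law of $\ell$. The involution shows that $\xi$ is symmetric, and its characteristic function is $\varphi/z$. Let $S_D$ be a sum of $D$ independent copies of $\xi$. Since $\E\cos(Us)=e^{-|s|/2}$, we have
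\begin{equation}\label{eq:Q}
Q(D)\triangleq\E e^{-|S_D|/2}=\E(\Theta/z)^D .
\end{equation}

\begin{lemma}\label{lem:cycle}
A cycle $\gamma$ with $D(\gamma)=D$ is bad with probability $q_\gamma=\beta z^DQ(D)=\beta\,\E\Theta^D$.
\end{lemma}

\begin{proof}
For JEDI, the cycle is bad when $D$ specified bits are erased, and $Q\equiv1$. For the optimal decoder, changing measure from $\ell$ to $\xi$ gives
\[
q_\gamma=z^D\,\E\left[e^{-S_D/2}\left(\mathbf 1\{S_D>0\}+\tfrac12\mathbf 1\{S_D=0\}\right)\right].
\]
This equals $z^DQ(D)/2$ because $S_D$ is symmetric.
\end{proof}

Now define
\[
t_k\triangleq\beta\,\E\tr A(\Theta)^k=\beta\sum_\gamma z^{D(\gamma)}Q(D(\gamma)),\qquad\Lambda_K\triangleq\sum_{k=2}^K\frac{t_k}{k},
\]
where $\gamma$ runs over the closed walks of length $k$. Then $\Lambda_2$ is the expected number of bad swaps. If $\rho<1$, the series $-\ln\det(I-A(\theta))=\sum_{k\ge2}\tr A(\theta)^k/k$ gives $\Delta(\cC)=e^{-\Lambda_\infty}$. The eigenvalues of $A(\Theta)$ lie in $[-\rho,\rho]$, so
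\begin{equation}\label{eq:tk}
0\le t_k\le\rho^{k-j}t_j\quad\text{for even $j$ with }2\le j\le k.
\end{equation}
Taking $j=2$ and summing, we obtain
\begin{equation}\label{eq:smallrho}
\Lambda_\infty\le(1+2\rho)\Lambda_2\quad\text{if }\rho\le1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $\rho<1$. The event that a given cycle is bad is increasing in the independent variables $\ell_{im}$, $\omega_{ij}$ ($i\ne j$) and $-\omega_{ii}$. By Harris's inequality \cite{Harris1960}, decreasing events are positively correlated, so $\Pc\ge\prod_\gamma(1-q_\gamma)$. By Lemma~\ref{lem:cycle}, the inequality $1-\beta x\ge(1-x)^\beta$ on $[0,1]$, and Jensen's inequality,
\[
\ln(1-q_\gamma)\ge\beta\,\E\ln\big(1-\Theta^{D(\gamma)}\big)=-\beta\sum_{r\ge1}\frac{\E\Theta^{rD(\gamma)}}{r}.
\]
Up to sign, the $r$-th term is the contribution to $\Lambda_\infty$ of the closed walks that go $r$ times around $\gamma$. All other closed walks contribute nonnegative amounts. Hence $\Pc\ge e^{-\Lambda_\infty}=\Delta(\cC)$.

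Since $t_k\le\tr A^k$, we have $\Delta(\cC)\ge\det(I-A)$. Expanding over permutations gives $1-\det(I-A)\le\per(I+A)-1$, which proves the second inequality.

If $\rho\ge1$, the first inequality is trivial. The same expansion applied to $\det(I-A/\rho)=0$ gives $\per(T)\ge2$, and so the second holds too.
\end{proof}

\begin{example}
For a linear code, the eigenvalues of $T(\theta)$ form the Walsh--Hadamard transform of the function $\vx\mapsto\theta^{{\rm wt}(\vx)}$ on $\cC$. Given the weights of the codewords, each determinant therefore takes $O(M\log M)$ arithmetic operations.

For the simplex code of length seven used in \cite{KVY2022}, we get $\det(2I-T)=(1-7p^4)(1+p^4)^7$ on ${\rm BEC}(p)$. At $p=1/2$, the determinant bound for JEDI is about $0.140$, and the permanent bound is about $0.149$.
\end{example}

\section{Exactness for the Erasure Channel}

\begin{theorem}\label{thm:bec}
There are absolute constants $c,C>0$ such that, for every linear code $\cC$ of size $M$, every BEC and either decoder,
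\[
(1-CM^{-c})\big(1-\Delta(\cC)\big)\le\Pe(\cC)\le1-\Delta(\cC).
\]
\end{theorem}

We state our tools for general symmetric channels, since they are used again in Section~\ref{sec:bms}. Fix $z_0\in(0,1]$, and assume from now on that {\em either $z\ge z_0$ or the channel is a BEC}. For Theorem~\ref{thm:bec} we take $z_0=1$. The letters $c$ and $C$ denote positive constants that depend only on $z_0$ and may change from line to line. Set
\[
\kappa\triangleq\frac{z_0}{128},\qquad F\triangleq\sum_{i,j}A_{ij}^2,\qquad\alpha\triangleq\max_i\sum_jA_{ij}^2 .
\]
Then $\rho\le\sqrt F$, and $F=M\alpha$ for a linear code. Setting one row of $A$ and the corresponding column to zero changes $A$ by a matrix of norm at most $\sqrt\alpha$. So {\em deleting one codeword lowers $\rho$ by at most $\sqrt\alpha$}.

\begin{lemma}\label{lem:tilt}
For $|\eta|\le1/2$, we have $\E e^{\eta\xi}\le\min\{z^{-2|\eta|},\,z^{-4\eta^2/z_0}\}$. On the even integers $D\ge0$, the function $Q$ is nonincreasing and
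\[
Q(D)\ge\frac{c}{\sqrt{1+D\ln(1/z)}} .
\]
\end{lemma}

\begin{proof}
On the BEC we have $\xi=0$, and all claims are clear. So let $z\ge z_0$. We have $\E e^{\xi/2}=\E e^\ell/z\le1/z$, and the first bound follows from symmetry and Jensen's inequality. Since $\cosh(\eta x)-1\le4\eta^2(\cosh(x/2)-1)$, we also have
\[
\E e^{\eta\xi}\le1+4\eta^2(1-z)/z\le z^{-4\eta^2/z_0}.
\]
Letting $\eta\to0$ gives $\E\xi^2\le8\ln(1/z)/z_0$. For even $D$, the quantity $(\varphi(u)/z)^D=\E\cos(uS_D)$ is nonnegative and nonincreasing in $D$. It is at least $1/2$ when $u^2D\,\E\xi^2\le1$. Now apply \eqref{eq:Q}.
\end{proof}

When $F$ is very large or very small, it is enough to look at swaps.

\begin{lemma}\label{lem:swaps}
Let $\cC$ have between two and $M$ words, and let $L=\ln(M/\min\{F,1\})$.
\begin{enumerate}[(i)]
\item $\Lambda_2\ge cF/\sqrt L$.
\item $\Pc(\cC)\le C(\ln M)/\sqrt F$.
\item If $F\le1/4$, then $\Pe(\cC)\ge(1-C\sqrt{FL})(1-\Delta(\cC))$.
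\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda_2=\frac\beta2\sum_{i\ne j}A_{ij}^2Q(2d_{ij})$. The pairs with $A_{ij}^2\ge F/(2M^2)$ carry at least half of $F$, so (i) follows from Lemma~\ref{lem:tilt}.

Let $N$ count the bad swaps. Disjoint swaps are independent. For distinct $i,j,l$, Markov's inequality shows that the swaps on $\{i,j\}$ and $\{i,l\}$ are both bad with probability at most
\[
\E e^{w_{ji}/2}\;\E e^{w_{li}/2}\;\E e^{(w_{ij}+w_{il})/2}\le A_{ij}A_{il}A_{jl}.
\]
Indeed, exactly $d_{jl}$ coordinates occur in just one of $w_{ij}$ and $w_{il}$, and each coordinate that occurs in both contributes $\E e^\ell\le1$. These bounds sum to $\tr A^3\le F^{3/2}$.

Hence ${\rm Var}\,N\le\Lambda_2+F^{3/2}$. For $F\ge1$, Chebyshev's inequality and (i) give (ii), and for $F<1$ the claim is trivial. Bonferroni's inequality gives $\Pe\ge\Lambda_2-\Lambda_2^2-F^{3/2}$. Together with (i), \eqref{eq:smallrho} and the bounds $\Lambda_2\le F$ and $1-\Delta\le\Lambda_\infty$, this gives (iii).
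\end{proof}

The main step is the following proposition, which says that short cycles are almost independent. Its proof is in Section~\ref{sec:poisson}.

\begin{proposition}\label{prop:poisson}
Let $\cC$ have at most $M$ words and satisfy $\alpha\le M^{\kappa/4-1}$. For every integer $K\ge2$ and every $0\le h\le\ln M$,
\[
\Pc(\cC)\le e^{-(1-\varepsilon)\Lambda_K}+16K^4\max\{1,\rho\}^{4K}e^{Kh}M^{-\kappa/2}.
\]
Here $\varepsilon=0$ on the BEC, and $\varepsilon=CK^{3/2}\sqrt{\ln M}\,e^{-z_0h^2/(32\ln M)}$ otherwise.
\end{proposition}

Call a code with at most $M$ words {\em regular} if $\alpha\le M^{\kappa/4-1}$ and $F\ge M^{-\kappa/8}$. We record two consequences of Lemma~\ref{lem:swaps}.
\begin{enumerate}[(R1)]
\item A linear code of size $M$ that is not regular has $F>M^{\kappa/4}$ or $F<M^{-\kappa/8}$. In both cases, $\Pe\ge(1-CM^{-c})(1-\Delta)$.
\item A regular code has $1-\Delta\ge1-e^{-\Lambda_2}\ge cM^{-\kappa/8}/\sqrt{\ln M}$. So an additive error $O(M^{-\kappa/4})$ is at most $CM^{-c}(1-\Delta)$.
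\end{enumerate}
We also use the inequality
\begin{equation}\label{eq:concave}
1-e^{-sx}\ge s(1-e^{-x})\qquad(0\le s\le1,\ x\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bec}]
By Theorem~\ref{thm:upper} and (R1), it suffices to prove the lower bound for regular codes and large $M$. Take $h=0$, $K=\lfloor M^{\kappa/16}\rfloor$ and $\delta=K^{-1/2}$. For every subcode of $\cC$ with $\rho\le1$, Proposition~\ref{prop:poisson} gives
\begin{equation}\label{eq:becmain}
\Pc\le e^{-\Lambda_K}+16M^{-\kappa/4}.
\end{equation}

Suppose that $\rho\le1-\delta$. By \eqref{eq:tk},
\[
\Lambda_\infty-\Lambda_K\le2\Lambda_2e^{-\delta(K-1)}/\delta\le\Lambda_\infty/M.
\]
The claim now follows from \eqref{eq:becmain}, \eqref{eq:concave} and (R2).

Suppose instead that $\rho>1-\delta$. Delete words, if necessary, until $\rho\le1$. Since $\sqrt\alpha\le\delta$, the resulting subcode still has $\rho>1-\delta$. For this subcode, $t_k\ge\beta\rho^k\ge1/8$ for all even $k\le1/\delta$. Hence $\Lambda_K\ge\frac1{16}\ln\frac1{2\delta}$. By \eqref{eq:subcode} and \eqref{eq:becmain}, $\Pc(\cC)\le CM^{-c}$, which again proves the claim.
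\end{proof}

\subsection{Reed--Muller Codes}\label{sec:rm}

The first-order Reed--Muller code of length $n$ has $M=2n$ words. Besides the zero word and the all-one word, it has $M-2$ words of weight $n/2$. With $a=z^{n/2}$, the Walsh--Hadamard transform gives $\rho=(M-2)a+a^2$ and
\[
\det(2I-T)=(1-\rho)\,(1+2a-a^2)^{M/2-1}(1+a^2)^{M/2}.
\]
Let the erasure probability vary with $n$ so that $Ma\to x$. By Theorem~\ref{thm:bec}, the success probability of JEDI tends to $(1-x)e^x$ if $x<1$, and to zero if $x\ge1$. Counting only swaps would predict $e^{-x^2/2}$, which is wrong for every $x>0$.

\subsection{Proof of Proposition~\ref{prop:poisson}}\label{sec:poisson}

We may assume that $\varepsilon<1$. Set
\[
G=I+A+\cdots+A^{K-1},\qquad H=AG,\qquad g=K\max\{1,\rho\}^KM^{\kappa/8}.
\]
The matrices $G$ and $H$ are symmetric, and entrywise $A\le H$ and $G\le I+H$. Each row of $A^k$ has Euclidean norm at most $\rho^{k-1}\sqrt\alpha$. So each row of $H$ has norm at most $g/\sqrt M$, and therefore
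\begin{equation}\label{eq:H}
H_{iv}\le\frac g{\sqrt M},\qquad\sum_vH_{iv}\le g,\qquad\sum_{i,v}H_{iv}^2\le g^2,\qquad H_{ii}=\sum_{v\ne i}A_{iv}G_{vi}\le\frac{g^2}M .
\end{equation}
Call an arc $(i,j)$ {\em open} if $w_{ij}\ge-h$. By Markov's inequality, this has probability at most $e^{h/2}A_{ij}$. For each cycle $\gamma$ of length at most $K$, let $E_\gamma$ be the event that $\gamma$ is bad and all its arcs are open.

\vspace{1mm}
\noindent{\em Step 1: The first moment}. We claim that
\begin{equation}\label{eq:first}
\sum_\gamma\prob{E_\gamma}\ge(1-\varepsilon)\Lambda_K-2g^4/M .
\end{equation}
A closed walk of length $k$ that repeats a vertex is one of at most $k$ rotations of a walk that starts at a repeated vertex. So these walks contribute at most $\sum_iH_{ii}^2\le g^4/M$ to $\Lambda_K$. The rest of $\Lambda_K$ is $\sum_\gamma q_\gamma$. In this sum, the cycles that have an arc with $A_{ij}<M^{-2}$ contribute at most $M^{-2}\sum_{i,j}H_{ji}\le g/M$.

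It remains to show that $\prob{E_\gamma}\ge(1-\varepsilon)q_\gamma$ for every other cycle $\gamma$. On the BEC, all arcs of a bad cycle are open, so this is clear. In general, let $D=D(\gamma)$ and let $(i,j)$ be an arc of $\gamma$. Change measure as in Lemma~\ref{lem:cycle}, and apply Lemma~\ref{lem:tilt} with $\eta=z_0h/(16\ln M)$. This gives
\[
\prob{\gamma\text{ is bad},\ w_{ij}<-h}\le z^D\,\prob{S_{d_{ij}}<-h}\le z^De^{-\eta h}M^{8\eta^2/z_0}=z^De^{-z_0h^2/(32\ln M)}.
\]
Since $z^D\ge M^{-2K}$, Lemma~\ref{lem:tilt} also gives $q_\gamma\ge cz^D/\sqrt{K\ln M}$. A union bound over the arcs of $\gamma$ completes the proof of \eqref{eq:first}.

\vspace{1mm}
\noindent{\em Step 2: Two arcs from one bee}. For distinct $i,j,l$, let $p_{ijl}$ be the probability that $(i,j)$ and $(i,l)$ are both open. These two events depend on the same output. We claim that
\begin{equation}\label{eq:fork}
p_{ijl}\le e^h\left(M^{1/4}A_{ij}A_{il}+M^{-\kappa}A_{jl}+M^{-2}\right).
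\end{equation}
Let $b$ be the number of coordinates in which both $\vx_j$ and $\vx_l$ differ from $\vx_i$. Then $A_{ij}A_{il}=A_{jl}z^{2b}$. For $0\le\eta\le1/4$, apply Markov's inequality to $e^{(1/2-\eta)(w_{ij}+w_{il})}$. Using $\E e^{s\ell}=z\,\E e^{(s-1/2)\xi}$ for $0<s\le1$, and then Lemma~\ref{lem:tilt}, we get
\[
p_{ijl}\le e^h\big(\E e^{(1/2-\eta)\ell}\big)^{d_{jl}}\big(\E e^{(1-2\eta)\ell}\big)^b\le e^hA_{jl}^{1-4\eta^2/z_0}z^{4\eta b}.
\]
If $A_{jl}\le M^{-2}$ or $z^{2b}\ge M^{-1/4}$, the choice $\eta=0$ proves \eqref{eq:fork}. Otherwise the bound is at most $e^hA_{jl}M^{8\eta^2/z_0-\eta/2}$. For $\eta=z_0/32$, this equals $e^hM^{-\kappa}A_{jl}$.

\vspace{1mm}
\noindent{\em Step 3: Overlapping cycles}. Let $b_\gamma$ be the probability that $E_\gamma$ occurs together with some $E_{\gamma'}$, where $\gamma'\ne\gamma$ shares a vertex with $\gamma$. In that case $\gamma'$ has an arc $(i,l)$ that is not an arc of $\gamma$, with $i$ on $\gamma$. Let $j$ be the successor of $i$ on $\gamma$. Follow $\gamma'$ from $l$ up to the first vertex $v$ that lies on $\gamma$; possibly $v=l$ or $v=i$.

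The cycle $\gamma$ and this detour consist of the arcs $(i,j)$ and $(i,l)$ and three paths: from $j$ to $v$, from $l$ to $v$, and from $v$ to $i$. Each path has length between $0$ and $K-1$, and together the paths have at most $2K-2$ arcs. All these arcs are open. The arcs on the paths start at distinct vertices other than $i$, so their weights are independent of each other and of $(w_{ij},w_{il})$. Hence
\[
\sum_\gamma b_\gamma\le e^{(K-1)h}\sum_{i,j,l\text{ distinct}}p_{ijl}Y_{ijl},\qquad Y_{ijl}\triangleq\sum_vG_{jv}G_{lv}G_{vi}.
\]
We bound the three terms of \eqref{eq:fork} separately, summing over all $i,j,l$ and using \eqref{eq:H}:
\begin{align*}
\sum A_{ij}A_{il}Y_{ijl}&=\sum_{i,v}H_{iv}^2G_{vi}\le\sum_iH_{ii}^2+\sum_{i,v}H_{iv}^3\le2g^4/\sqrt M,\\
\sum A_{jl}Y_{ijl}&\le(1+g)\tr(HG)\le(1+g)\Big(\tr H+\sum_{i,v}H_{iv}^2\Big)\le4g^3,\\
\sum Y_{ijl}&\le M(1+g)^3\le8Mg^3 .
\end{align*}
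Therefore $\sum_\gamma b_\gamma\le14e^{Kh}g^4M^{-\kappa}$.

\vspace{1mm}
\noindent{\em Step 4: Conclusion}. We add the events one at a time, in the manner of Boppana and Spencer \cite{BS1989}. List the cycles as $\gamma_1,\gamma_2,\ldots$, and let $P_m$ be the probability that none of $E_{\gamma_1},\ldots,E_{\gamma_m}$ occurs. The event $E_{\gamma_m}$ is independent of the family of events of the cycles disjoint from $\gamma_m$. So
\[
P_{m-1}-P_m\ge\prob{E_{\gamma_m}}P_{m-1}-b_{\gamma_m}.
\]
By induction,
\[
\Pc\le\prod_\gamma\big(1-\prob{E_\gamma}\big)+\sum_\gamma b_\gamma\le e^{-(1-\varepsilon)\Lambda_K}+16e^{Kh}g^4M^{-\kappa}.
\]
The last step uses \eqref{eq:first} and the fact that $e^{-x}$ is $1$-Lipschitz for $x\ge0$. Substituting the value of $g$ proves the proposition.\qed

\section{Exactness for Symmetric Channels}\label{sec:bms}

We now turn to the BSC, the Gaussian channel and all other symmetric channels.

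\begin{theorem}\label{thm:bms}
For every $z_0\in(0,1)$ there is a sequence $\epsilon_M\to0$ with the following property. Consider the optimal decoder on a symmetric channel with $z\ge z_0$. If $\cC$ is a linear code of size $M$ with $\rho<1$ or $\rho\ge1+(\ln M)^{-1/6}$, then
\[
(1-\epsilon_M)\big(1-\Delta(\cC)\big)\le\Pe(\cC)\le1-\Delta(\cC).
\]
\end{theorem}

The new difficulty is that $\Lambda_\infty$ may stay bounded as $\rho$ approaches one. To control the long cycles, we use the following result, in which $\conc(X)\triangleq\sup_x\prob{|X-x|\le1/2}$.

\begin{theorem}[Kesten \cite{Kesten1969}]\label{thm:kesten}
There is an absolute constant $C$ such that, for independent copies $X_1,\ldots,X_m$ of a real random variable $X$ with $\conc(X)<1$,
\[
\conc(X_1+\cdots+X_m)\le\frac{C\conc(X)}{\sqrt{m(1-\conc(X))}} .
\]
\end{theorem}

For even $D$ and real $x$, we have $\E e^{-|S_D-x|/2}=\E[\cos(Ux)(\Theta/z)^D]\le Q(D)$. Hence $\conc(S_D)\le e^{1/4}Q(D)$. Conversely, splitting the line into unit intervals gives $Q(D)\le6\conc(S_D)$. So Theorem~\ref{thm:kesten} yields
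\begin{equation}\label{eq:kesten}
Q(mD)\le CQ(D)/\sqrt m\quad\text{for integers $m\ge1$ and even $D$ with }Q(D)\le1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bms}]
All limits are as $M\to\infty$ and are uniform in the code and the channel. By Theorem~\ref{thm:upper} and (R1), we need only prove the lower bound for regular codes. Take $K=2\lceil(\ln M)^{1/5}\rceil$ and $h=(\ln M)^{3/4}$. Then $\varepsilon=o(1)$ and $Kh=o(\ln M)$. For every subcode of $\cC$ with $\rho\le2$, Proposition~\ref{prop:poisson} gives
\begin{equation}\label{eq:bmsmain}
\Pc\le e^{-(1-o(1))\Lambda_K}+M^{-\kappa/4}.
\end{equation}
By \eqref{eq:subcode}, \eqref{eq:concave} and (R2), it is enough to show one of two things: that $\Lambda_K\to\infty$ for some such subcode, or that $\rho<1$ and $\Lambda_\infty\le(1+o(1))\Lambda_K$ for $\cC$ itself.

Let $D_0$ be the largest even integer with $z^{D_0}\ge M^{-2K}$. The closed walks of length $K$ with $D>D_0$ contribute at most $M^{-K}$ to $\tr A^K$. Also $\tr A^K\ge\rho^K$, because $K$ is even. So Lemma~\ref{lem:tilt} gives
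\begin{equation}\label{eq:tK}
t_K\ge\frac14Q(D_0)\tr A^K\ge\frac{c\rho^K}{\sqrt{K\ln M}}\quad\text{whenever }\rho^K\ge\frac14 .
\end{equation}

Suppose first that $\rho\ge1+(\ln M)^{-1/6}$. By deleting words, we may also arrange that $\rho\le2$. Then $\rho^K\ge\exp((\ln M)^{1/30})$, and \eqref{eq:tK} gives $\Lambda_K\ge t_K/K\to\infty$.

Now suppose that $\rho<1$. By \eqref{eq:tk}, $t_j\ge t_K$ for all even $j\le K$, and so
\begin{equation}\label{eq:harmonic}
\Lambda_K\ge\tfrac12t_K\ln(K/2).
\end{equation}
It therefore suffices to show that $t_K\ge1/32$ or that $\sum_{k>K}t_k/k\le Ct_K$. There are three cases.
\begin{itemize}
\item If $\rho<1-1/K$, then \eqref{eq:tk} gives $\sum_{k>K}t_k/k\le(t_K/K)\sum_{j\ge1}\rho^j\le t_K$.
\item If $\rho\ge1-1/K$ and $Q(D_0)>1/2$, then $\rho^K\ge1/4$, and \eqref{eq:tK} gives $t_K\ge1/32$.
\item Let $\rho\ge1-1/K$ and $Q(D_0)\le1/2$. Every entry of $A$ is at most $\sqrt\alpha\le M^{-1/3}$. So every closed walk of length $k$ has $D\ge kD_0/(6K)$. For $k\ge6K$, we combine \eqref{eq:kesten}, \eqref{eq:tK} and $\tr A^k\le\tr A^K$ to get
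\[
t_k\le\tfrac12Q\big(\lfloor k/(6K)\rfloor D_0\big)\tr A^k\le Ct_K\sqrt{K/k}.
\]
For $K<k<6K$ we have $t_k\le t_K$. Summing over $k$ gives $\sum_{k>K}t_k/k\le Ct_K$.\qedhere
\end{itemize}
\end{proof}

Linearity entered these proofs only through (R1). This leads to a version for all codes.

\begin{corollary}\label{cor:nonlinear}
Take a channel as in Theorem~\ref{thm:bec} or Theorem~\ref{thm:bms}. From any code of size $M$ one can delete at most $M^{1-\kappa/8}$ words so that the corresponding theorem holds for the remaining code, with $\rho$ and $\Delta$ computed for that code.
\end{corollary}

\begin{proof}
If $F\ge M^{\kappa/8}$, delete nothing and use Lemma~\ref{lem:swaps}(ii). Otherwise, delete the words with $\sum_jA_{ij}^2>M^{\kappa/4-1}$. There are at most $M^{1-\kappa/8}$ of them. The remaining code is regular or is covered by Lemma~\ref{lem:swaps}(iii).
\end{proof}

\subsection{Reed--Muller Codes}

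Consider the code of Section~\ref{sec:rm} on the Gaussian channel. Here $\xi$ is Gaussian with variance $8\ln(1/z)$, so $Q(D)=O(1/\sqrt{D\ln(1/z)})$. If $\rho<1$, then $F=O(1)$, and a closed walk of length $k$ has $D\ln(1/z)\ge k\ln(M-2)$. Hence $t_k=O(1/\sqrt{k\ln M})$, and Theorem~\ref{thm:upper} gives $\Pe=O(1/\sqrt{\ln M})$ uniformly over $\rho<1$.

So if $Mz^{n/2}\to x$, the success probability tends to one for $x<1$. By Theorem~\ref{thm:bms}, it tends to zero for $x>1$. The smooth transition on the BEC has become a jump. Since $\Pe$ is continuous in the noise level, it is still small when $\rho$ is just above one, where $1-\Delta=1$. Thus Theorem~\ref{thm:bms} must exclude some window at $\rho=1$.

\section{The Largest Number of Bees}

Let $M^*(n,\epsilon)$ be the largest size of a code of length $n$, not necessarily linear, with $\Pe\le\epsilon$. Set
\[
\sigma_n\triangleq\E\left(\frac{1+\Theta^2}2\right)^n .
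\]

\begin{theorem}\label{thm:size}
Fix $0<\epsilon<1$ and a symmetric channel with $4/5\le z<1$. Then, as $n\to\infty$,
\[
M^*(n,\epsilon)=(1+o(1))\sqrt{\frac{2}{\beta\sigma_n}\ln\frac1{1-\epsilon}}\,.
\]
\end{theorem}

\begin{example}
The theorem covers ${\rm BEC}(p)$ for $4/5\le p<1$, where $\sigma_n=((1+p^2)/2)^n$. It also covers ${\rm BSC}(p)$ for $1/5\le p<1/2$. There $U\ln\frac{1-p}p$, reduced modulo $\pi$, has density $1/(\pi(1-2p))$ at zero. So Laplace's method gives
\[
\sigma_n\sim\frac1{z(1-2p)}\sqrt{\frac{1+z^2}{\pi n}}\left(\frac{1+z^2}2\right)^n .
\]
Thus $\ln M^*(n,\epsilon)$ has no term of order $\sqrt n$, and $\epsilon$ first appears in its constant term.
\end{example}

Since $\varphi$ is continuous, $|\Theta|>z_1$ has positive probability for every $z_1<z$. Hence $\sigma_n=((1+z^2)/2)^ne^{o(n)}$, and the event $|\Theta|<z_1$ contributes only $o(\sigma_n)$ to $\sigma_n$.

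The next lemma says that no code of the relevant size has appreciably fewer expected bad swaps than a random code. Its proof is an instance of the linear programming method for energy \cite{AB1999,CZ2014}.

\begin{lemma}\label{lem:energy}
Fix a symmetric channel with $4/5\le z<1$, and let $M=(2/(1+z^2))^{n/2}e^{o(n)}$. Then every code of length $n$ and size $M$ has $\Lambda_2\ge(1-o(1))\beta M^2\sigma_n/2$.
\end{lemma}

\begin{proof}
We have $\Lambda_2=\frac\beta2\E\sum_{i\ne j}\Theta^{2d_{ij}}$. So it suffices to show, uniformly for $\theta$ in a neighborhood of $z$, that
\[
\sum_{i\ne j}\theta^{2d_{ij}}\ge(1-o(1))M^2\left(\frac{1+\theta^2}2\right)^n .
\]
With $\lambda=\ln(1/\theta)$ and $s_{ij}=n-2d_{ij}$, this reads $\sum_{i\ne j}e^{\lambda s_{ij}}\ge(1-o(1))M^2\cosh^n\lambda$.

Let $X$ be a sum of $n$ independent uniform signs. Sidelnikov's inequality \cite{Sidelnikov1971} states that $\sum_{i,j}s_{ij}^r\ge M^2\,\E X^r$ for all integers $r\ge0$. To see this, expand $s_{ij}^r$ over $r$-tuples of coordinates. Each tuple contributes a square, which equals $M^2$ when every coordinate occurs an even number of times.

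For odd $R$, the polynomial $f(x)=\sum_{r=0}^Rx^r/r!$ satisfies $f(x)\le e^x$ on the whole real line. Hence
\begin{equation}\label{eq:lp}
\sum_{i\ne j}e^{\lambda s_{ij}}\ge M^2\,\E f(\lambda X)-Mf(\lambda n).
\end{equation}
Let $\tau=\tanh\lambda$. The moments of $X$ are nonnegative and $\tau<1$, so for every $y>1$,
\begin{equation}\label{eq:taylor}
\cosh^n\lambda-\E f(\lambda X)\le y^{-R}\cosh^n(y\lambda),\qquad f(\lambda n)\le\tau^{-R}e^{\lambda\tau n}.
\end{equation}

First let $\theta=z$, and let $R$ be the least odd integer above $(1+\zeta)\lambda\tau n$, where $\zeta>0$ is a small constant. The derivative of $\ln\cosh(y\lambda)$ at $y=1$ is $\lambda\tau$. So for a fixed $y$ close to one, the first bound in \eqref{eq:taylor} is exponentially smaller than $\cosh^n\lambda$.

Next, $\ln M=\frac n2(\lambda-\ln\cosh\lambda)+o(n)$. So for small $\zeta$, the second bound in \eqref{eq:taylor} is exponentially smaller than $M\cosh^n\lambda$, provided that
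\[
\lambda\tau\big(1+\ln(1/\tau)\big)<(\lambda+\ln\cosh\lambda)/2 .
\]
Concavity of $\tanh$ gives $\ln\cosh\lambda\ge\lambda\tau/2$. So it is enough that $\tau(3/4+\ln(1/\tau))<1/2$. Here $\tau=(1-z^2)/(1+z^2)\le9/41$. The left side increases on $(0,9/41]$ and is below $0.498$ at $9/41$.

Both comparisons of exponents are strict. They therefore hold uniformly for $\theta$ near $z$, with the same $R$ and $y$. Now \eqref{eq:lp} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $M$ depend on $n$ so that $\beta M^2\sigma_n/2\to\mu\in(0,\infty)$. By \eqref{eq:subcode}, it suffices to show that the largest value of $\Pc$ over codes of size $M$ tends to $e^{-\mu}$.

For the upper bound, take $z_0=4/5$ and consider codes whose $\Pc$ stays away from zero. Lemma~\ref{lem:swaps}(ii) gives $F=O(\ln^2M)$. After deleting $o(M)$ words, we therefore have $\alpha\le M^{\kappa/4-1}$, and also $\rho=O(\ln M)$. Apply Proposition~\ref{prop:poisson} to this subcode with $K=2$ and $h=(\ln M)^{3/4}$. By \eqref{eq:subcode} and Lemma~\ref{lem:energy}, we obtain $\Pc\le e^{-\mu}+o(1)$.

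For the lower bound, draw $N=\lceil(1+1/n)M\rceil$ words independently and uniformly. The expected value of $\frac\beta2\E\sum_{i\ne j}\Theta^{2d_{ij}}$ is $\mu+o(1)$. The expected row sum of $A$ is at most $N((1+z)/2)^n$. This is exponentially small, because $(1+z)/2<\sqrt{(1+z^2)/2}$.

By Markov's inequality, there is an outcome in which the first quantity is at most $1+1/n$ times its mean and the average row sum is at most $n+2$ times its mean. Keep the $M$ words with the smallest row sums. Each of these row sums is at most $n+1$ times the average, and so tends to zero. The kept words are therefore distinct, and they satisfy $\rho=o(1)$ and $\Lambda_2\le\mu+o(1)$. Theorem~\ref{thm:upper} and \eqref{eq:smallrho} give $\Pc\ge e^{-\mu}-o(1)$.
\end{proof}

\section{Discussion and Future Work}

We close with the limits of these results and the questions that they leave.

\begin{itemize}
\item {\em Small codes}. Theorem~\ref{thm:upper} holds for every $M$. Our lower bounds, in contrast, converge too slowly to certify the accuracy of the formula for small codes. It would be useful to find the best exponent in Theorem~\ref{thm:bec} and the true width of the window in Theorem~\ref{thm:bms}.

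\item {\em General channels}. Symmetry cannot simply be dropped. On a Z-channel, take words of equal weight with disjoint supports, each of which is received as the zero word with probability $x/M$, where $0<x<1$. The off-diagonal Bhattacharyya coefficients are $x/M$, so the determinant tends to $(1-x)e^x$. Yet the matching is unique exactly when at most one output is zero, and this probability tends to $(1+x)e^{-x}$. We do not know the right formula for asymmetric channels or for deletion channels.

\item {\em Code design}. Theorem~\ref{thm:size} leaves the range $z<4/5$ open, and its codes come from a random choice. The request in \cite{KVY2022} for explicit codes now has a concrete form in the range $z\ge4/5$: any family with $\rho\to0$ that meets Lemma~\ref{lem:energy} asymptotically with equality attains the size in Theorem~\ref{thm:size}.
\end{itemize}

\begin{thebibliography}{99}

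\bibitem{TTV2019} A. Tandon, V. Y. F. Tan, and L. R. Varshney, ``The bee-identification problem: Bounds on the error exponent,'' {\em IEEE Trans. Commun.}, vol.~67, 2019. arXiv:1905.07868.

\bibitem{TTV2020} A. Tandon, V. Y. F. Tan, and L. R. Varshney, ``The bee-identification error exponent with absentee bees,'' {\em IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1910.10333.

\bibitem{TM2021} R. Tamir and N. Merhav, ``Error exponents in the bee identification problem,'' {\em IEEE Trans. Inf. Theory}, vol.~67, 2021. arXiv:2011.09799.

\bibitem{STD2018} S. Shahi, D. Tuninetti, and N. Devroye, ``On identifying a massive number of distributions,'' in {\em Proc. IEEE ISIT}, 2018.

\bibitem{CMK2018} D. Cullina, P. Mittal, and N. Kiyavash, ``Fundamental limits of database alignment,'' in {\em Proc. IEEE ISIT}, 2018.

\bibitem{KVY2022} H. M. Kiah, A. Vardy, and H. Yao, ``Efficient algorithms for the bee-identification problem,'' arXiv:2212.09952, 2022.

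\bibitem{RRW2020} D. Ralaivaosaona, V. Rasendrahasina, and S. Wagner, ``On the probability that a random digraph is acyclic,'' in {\em Proc. Analysis of Algorithms (AofA)}, 2020.

\bibitem{SSZ2020} G. Semerjian, G. Sicuro, and L. Zdeborov\'a, ``Recovery thresholds in the sparse planted matching problem,'' {\em Phys. Rev. E}, vol.~102, 2020.

\bibitem{DWXY2023} J. Ding, Y. Wu, J. Xu, and D. Yang, ``The planted matching problem: Sharp threshold and infinite-order phase transition,'' {\em Probab. Theory Related Fields}, vol.~187, 2023.

\bibitem{LeJan2011} Y. Le Jan, {\em Markov Paths, Loops and Fields}. Springer, 2011.

\bibitem{Harris1960} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' {\em Proc. Cambridge Philos. Soc.}, vol.~56, 1960.

\bibitem{BS1989} R. Boppana and J. Spencer, ``A useful elementary correlation inequality,'' {\em J. Combin. Theory Ser. A}, vol.~50, 1989.

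\bibitem{Kesten1969} H. Kesten, ``A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions,'' {\em Math. Scand.}, vol.~25, pp.~133--144, 1969.

\bibitem{AB1999} A. Ashikhmin and A. Barg, ``Binomial moments of the distance distribution: Bounds and applications,'' {\em IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{CZ2014} H. Cohn and Y. Zhao, ``Energy-minimizing error-correcting codes,'' {\em IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Sidelnikov1971} V. M. Sidelnikov, ``On mutual correlation of sequences,'' {\em Soviet Math. Dokl.}, vol.~12, 1971.

\end{thebibliography}

\end{document}
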